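# On the variables selected by $L_1$-norm multi-class support vector machines: spanning trees and an $n^4$ threshold

Claude

*Autonomous unpublished manuscript*

## Summary

The $L_1$-norm multi-class support vector machine of Wang and Shen (2007) selects at most $(n-1)(k-1)$ of $p$ variables from $n$ observations in $k$ classes. This article asks when the bound is attained, and which classes the selected variables serve. We answer at the end of the solution path, for $k\ge3$ and polynomially many Gaussian noise variables. Once $p$ exceeds an explicit power of $n$, almost every selected variable contrasts exactly two classes. The pairs occur with the edge probabilities of a random spanning tree, whose Laplacian is the square root of the label covariance matrix. Variables shared by $m\ge3$ classes disappear at $p\asymp n^{2+2/(m-2)}(\log n)^{-(m-1)/2}$, where their number has an explicit Poisson limit. For balanced classes and the Lee–Lin–Wahba loss, the bound is attained with probability tending to one if and only if $p\log n/n^4\to\infty$. For the two other hinge losses the critical exponent is $2k-1$.

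Key words: Effective resistance, Leave-one-out analysis, Poisson limit, Random linear program, Variable selection.

## 1. Introduction

Wang and Shen (2007) introduced the $L_1$-norm multi-class support vector machine (L1MSVM). Their Lemma 1 bounds the number of selected variables by $(n-1)(k-1)$, which is what keeps their path algorithm within memory. With one response, such a bound is a dimension count, since each selected variable contributes one parameter (cf. Tibshirani 2013). With $k\ge3$, a variable contributes between $1$ and $k-1$ parameters, and a dimension count cannot tell how many variables are used. Zhang, Liu, Wu and Zhu (2008) proposed another penalty to encourage the classes to share variables. How much sharing the $L_1$-penalty itself produces does not seem to have been asked.

The closest results are of three kinds. Loureiro et al. (2021) and Ghane, Malik and Hassibi (2026) give exact asymptotics for penalized multi-class estimators. These concern averages over the $p$ variables, and do not resolve counts of order $o(p)$. Wang, Donhauser and Yang (2022), Stojanovic, Donhauser and Yang (2022) and Kur and Pathak (2026) obtain sharp results for $L_1$ interpolation and margin maximization with $p\gg n$. They treat one response, where sharing cannot occur. Finally, Ardeshir, Sanford and Hsu (2021) and Wang, Muthukumar and Thrampoulidis (2021) study when all margin constraints of $L_2$-norm machines are active. The former conjecture a later transition for the binary $L_1$-norm machine. We locate the corresponding exponent for $k\ge3$ as a preliminary step, and show that activity of all constraints does not suffice for attaining the bound.

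The exponent four has a simple explanation. A variable is used for a pair of classes when a Gaussian contrast exceeds a threshold, which has probability of order $n/p$. Two contrasts with a common class have correlation near $1/2$, so both exceed the threshold with probability about $(n/p)^{4/3}$. This suggests $n^{4/3}p^{-1/3}$ shared variables. The difficulty is that the contrasts depend on the data, while a count near $(k-1)n$ must be determined exactly. We resolve it through a leave-one-out expansion for the linear program, which needs no strongly convex regularization.

Section 2 sets up the problem and Section 3 states the results. Section 4 discusses their scope, and Section 5 contains the proofs.

## 2. Methodology

### 2.1 The end of the solution path

Let $H=\{w\in\mathbb R^k:\sum_cw_c=0\}$. Given data $(X_i,y_i)_{i=1}^n$, L1MSVM fits $f(X)=b+\sum_{j=1}^pX^{(j)}w_j$ with $b,w_j\in H$. It minimizes the average of a loss $V$ under a bound on $\sum_j\|w_j\|_1$. Wang and Shen consider
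$$V=\sum_{c\ne y}[f_c+1]_+,\tag{1}$$
which is due to Lee, Lin and Wahba (2004) and is the loss they implement, as well as
$$V=\sum_{c\neq y}[1-f_y+f_c]_+\quad\text{and}\quad V=\max_{c\ne y}[1-f_y+f_c]_+.\tag{2}$$

The path ends at a *terminal solution*, a fit of least $L_1$-norm among those with zero loss. Variable $j$ *serves* class $c$ if $w_{j,c}\ne0$. Let $S$ be the number of selected variables, maximized over terminal solutions if there are several. When the solution is unique, let $S_m$ count the variables serving exactly $m$ classes, and let $S_{\{a,c\}}$ count those serving exactly $a$ and $c$. Put $N=n-1$ and $D=N(k-1)$.

### 2.2 Interpolation and duality

Let $\delta_c$ be the coordinate vectors of $\mathbb R^k$, and put $u_e=\delta_a-\delta_c$ for a pair $e=(a,c)$. Define $v_{ac}=\delta_a-\delta_c$ for loss (1), and $v_{ac}=k^{-1}\mathbf 1-\delta_c$ for the losses (2). After a positive rescaling of $f$, zero loss means
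$$f(X_i)-n^{-1/2}(\delta_{y_i}-k^{-1}\mathbf 1)\in\operatorname{cone}\{v_{y_ic}:c\ne y_i\},\qquad i=1,\dots,n.$$

Let $x_j$ be the centered $j$-th column of the design, and identify $\mathbf 1^\perp\subset\mathbb R^n$ with $\mathbb R^N$. Let $T$ be the column-centered matrix with rows $n^{-1/2}\delta_{y_i}$. It belongs to the $D$-dimensional space $\mathcal M=\mathbb R^N\otimes H$. Write $\|w\|=\|w\|_1/2$. Making every margin constraint active and eliminating $b$ gives
$$\min\sum_j\|w_j\|\quad\text{subject to}\quad\sum_jx_jw_j^T=T.\tag{3}$$
With $K=\{h\in H:u_e^Th\le1\text{ for all ordered pairs }e\}$, the dual is
$$\max_{A\in\mathcal M}\langle A,T\rangle\quad\text{subject to}\quad A^Tx_j\in K,\quad j=1,\dots,p.\tag{4}$$
The dual of the terminal problem is (4) with additional constraints on the $n$ rows of $A$:
$$v_{y_ic}^TA_i\ge0,\qquad c\ne y_i.\tag{5}$$

**Lemma 1** *Under Assumption A below, the following holds with probability tending to one. Problems (3) and (4) have unique solutions $\hat W$ and $\hat A$, and*
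$$\sum_{j:\hat w_j\ne0}(\#\operatorname{supp}\hat w_j-1)=D.$$
*If $\hat A$ satisfies (5) strictly, then $\hat W$ is the unique terminal solution. Otherwise $S<D$.*

## 3. Selection theory

### 3.1 Framework

**Assumption A:** The number $k\ge3$ is fixed. The labels are nonrandom, and the class proportions converge to $\rho_c>0$. The $X_i^{(j)}$ are independent $N(0,1)$, and $\log p/\log n\to\gamma\in(1,\infty)$.

Then $T^TT\to\Sigma=\operatorname{diag}(\rho)-\rho\rho^T$. Put $L=\Sigma^{1/2}$. All entries of $I-\Sigma$ are positive, so the binomial series for $\{I-(I-\Sigma)\}^{1/2}$ gives $\lambda_{ac}:=-L_{ac}>0$ for $a\neq c$. Thus $L=\sum_e\lambda_eu_eu_e^T$ is the Laplacian of a weighted complete graph on the classes. Here and below, $\sum_e$ runs over unordered pairs, and inverses are taken on $H$. Define
$$R_e=u_e^TL^{-1}u_e,\qquad\tau_e=\lambda_eR_e,\qquad\Omega=L^{-1}\Big(\sum_e\frac{\lambda_e}{R_e}u_eu_e^T\Big)L^{-1}.$$
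By Kirchhoff's formula (Lyons and Peres 2016, Chapter 4), $\tau_e$ is the probability that $e$ belongs to a spanning tree drawn with probability proportional to the product of its weights.

### 3.2 Preliminary result: Activity of all margin constraints

The numbers $v_{ac}^TL\delta_a$ are positive for each loss. Put
$$\gamma_V=1+4\max_{a\ne c}\frac{\rho_a^2\,v_{ac}^T\Omega v_{ac}}{(v_{ac}^TL\delta_a)^2}.$$

**Theorem 1** *Suppose Assumption A holds. If $\gamma>\gamma_V$, then $\hat W$ is the unique terminal solution with probability tending to one. If $\gamma<\gamma_V$, then $P(S=D)\to0$.*

### 3.3 Main result I: The classes served by the selected variables

For a class $a$ and a set $J$ of $m-1$ other classes, let $\Gamma=(u_{ac}^TL^{-1}u_{ac'})_{c,c'\in J}$ and
$$\theta(a,J)=\frac{\pi^{1-1/m}\,m^{m-3/2}}{(8\pi)^{(m-1)/2}}\ \frac{\det\Gamma}{\prod_{c\in J}(\Gamma\mathbf 1)_c}\ \prod_{c\in J}\tau_{ac}^{4(m-1)/m^2}\prod_{\{c,c'\}\subset J}\tau_{cc'}^{-4/m^2}.$$
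For $3\le m\le k$, put $C_m=2\sum_{a,J}\theta(a,J)$ and
$$\mu_m=C_m\,p\,(n/p)^{2-2/m}\{\log(p/n)\}^{-(m-1)(m-2)/(2m)}.$$

**Theorem 2** *Suppose Assumption A holds and $\gamma>\gamma_V$.*

*(i) For every pair $e$, $S_e/n\to\tau_e$ in probability.*

*(ii) Let $3\le m\le k$. If $\mu_m\to\infty$, then $S_m/\mu_m\to1$ in probability. If $\mu_m\to\mu\in[0,\infty)$, then $S_m$ converges in distribution to Poisson$(\mu)$.*

*The same counts for $\hat W$ satisfy (i) and (ii) for every $\gamma>1$.*

To first order, L1MSVM therefore distributes its variables over pairs of classes as $n$ independent random spanning trees distribute their edges.

### 3.4 Main result II: Attainment of the bound

**Corollary 1** *Suppose Assumption A holds. If $\gamma>\gamma_V$, the deficit $D-S$ obeys the limit laws of $S_3$ in Theorem 2. In particular,*
$$P\{S=(n-1)(k-1)\}=\exp\Big[-C_3\Big\{\frac{n^4}{p\log(p/n)}\Big\}^{1/3}\Big]+o(1).$$
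*If $\gamma<\max(4,\gamma_V)$, this probability tends to zero.*

### 3.5 Illustrative examples

**Case 1: (Balanced classes).** Here $L=k^{-1/2}I$ and $\Omega=I/2$ on $H$, and $\tau_e=2/k$. Hence
$$C_3=\frac{\sqrt3}{4}(k-1)(k-2)\Big(\frac2{\pi k}\Big)^{1/3}.$$
For loss (1), $\gamma_V=1+4/k$, which is below $2+2/(m-2)$ for every $3\le m\le k$. All transitions of Theorem 2 therefore occur. Variables serving three, four and five classes disappear at
$$p\asymp\frac{n^4}{\log n},\qquad p\asymp\frac{n^3}{(\log n)^{3/2}},\qquad p\asymp\frac{n^{8/3}}{(\log n)^2},$$
respectively. If $p\sim\alpha n^4/\log n$, the deficit is asymptotically Poisson with mean $C_3(3\alpha)^{-1/3}$. For the losses (2), $\gamma_V=2k-1>4$, so the margin constraints determine the critical exponent.

**Case 2: (Three unequal classes).** The formula for the square root of a $2\times2$ matrix gives $\lambda_{ac}\propto\rho_a\rho_c+(\rho_1\rho_2\rho_3/3)^{1/2}$. Take the proportions $(38,9,25)/72$ of the leukemia study analyzed by Wang and Shen. The pairs $12$, $13$ and $23$ receive about $31.7\%$, $39.7\%$ and $28.6\%$ of the selected variables. For loss (1), $\gamma_V\approx4.8$, so imbalance can also push the critical exponent above four.

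## 4. Summary

The bound $(n-1)(k-1)$ is attained exactly when all margin constraints bind and no variable serves three classes. We have found the critical exponent of the first condition and the limit law governing the second. The exponents for sharing do not depend on the class proportions.

The results concern Gaussian noise variables, fixed $k$ and the end of the path. We do not treat informative variables, and for $\gamma\le\gamma_V$ we do not determine the counts for the terminal solution. No rates of convergence are claimed.

## 5. Appendix: technical proofs

The main tool is Theorem 3, which describes the response of (3) to a few new variables. It yields Lemma 2, and these two give Theorems 1 and 2. Lemmas 3–7, proved last, use none of the preceding results. Standard bounds for Gaussian matrices and concentration on $SO(N)$ may be found in Vershynin (2018).

Put $t=\{2\log(p/n)\}^{1/2}\asymp(\log n)^{1/2}$ and $\beta=\sqrt2/(Nt)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\bar\Phi$ for the normal tail, and $c,C$ for positive constants.

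An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-B})$ for every $B$. Write $Y=O^*(a_n)$ if for every $B$ there is $C$ with $P(|Y|>Ca_n)=O(n^{-B})$. Write $Y=o^*(a_n)$ if this holds for all $B$ and $C>0$. Equivalently, $|Y|\le\varepsilon_na_n$ w.o.p. for some $\varepsilon_n\to0$.

All variables that we average have polynomially bounded second moments, and all scales are at least $n^{-O(1)}$. The definitions can then be restated using $E(|Y|-Ca_n)_+$. By Jensen's inequality, uniform bounds of either kind are preserved by averaging and conditional expectation.

For any $T\in\mathcal M$, define
$$F(T)=\max_{A\in\mathcal P}\langle A,T\rangle,\qquad\mathcal P=\{A:|A|\le1,\ A^Tx_j\in K\text{ for all }j\},$$
and let $A(T)$ be the maximizer of least norm. By Lemma 4, the constraint $|A|\le1$ is redundant w.o.p. We set $\hat A=A(T)$, and $\hat W=0$ on the exceptional event.

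A nonrandom sequence $T$ is *admissible* if $T^TT\to\Sigma$. For such $T$, put
$$L_n=(T^TT)^{1/2},\quad U=TL_n^{-1},\quad A_0=\frac U{\sqrt2t},\quad A_\perp=(I-UU^T)A,\quad\nu_e(A)=\frac{2p}N\bar\Phi\Big(\frac1{|Au_e|}\Big).$$
Bounds proved for all admissible sequences are automatically uniform over $|T^TT-\Sigma|\le\varepsilon_n$ when $\varepsilon_n\to0$. Lemmas 3–7 also hold with a fixed number of columns removed.

A *pattern* $\sigma$ is a pair $(\sigma_+,\sigma_-)$ of disjoint nonempty sets of classes. Let $C_\sigma\subset H$ consist of the vectors positive on $\sigma_+$, negative on $\sigma_-$ and zero elsewhere. Let $H_\sigma$ be its span and $\Pi_\sigma$ the orthogonal projection onto it. Let $h_\sigma\in H_\sigma$ be the vector whose coordinates in $\sigma_+$ exceed those in $\sigma_-$ by one. For $z\in C_\sigma$,
$$\partial\|z\|=\{h\in K:\Pi_\sigma h=h_\sigma\}.$$
Put $z_j=\hat w_j/\beta$ and $\hat h_j=\hat A^Tx_j$. Complementary slackness reads $\hat h_j\in\partial\|z_j\|$.

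**Theorem 3** *Fix $r$. Let $A^-$ be the dual solution without $x_1,\dots,x_r$, let $h_j=(A^-)^Tx_j$, and let $\hat Z$ have rows $z_1,\dots,z_r$. Then $|\hat A-A^-|=o^*(t^{-4})$, $\hat Z=O^*(t^2)$, and*
$$t^2(h_j-\hat h_j)=L^{-1}z_j+o^*(1+|\hat Z|),\qquad j\le r.\tag{6}$$

Expansions of this form are familiar for smooth $M$-estimators (El Karoui et al. 2013).

**Proof of Theorem 3:** The first claim is Lemma 6. Let $F^-$ be the value function without $\Xi=(x_1,\dots,x_r)$, and put
$$\psi(Z)=t^2\beta^{-1}\{F^-(T-\beta\Xi Z)-F^-(T)+\beta\langle A^-,\Xi Z\rangle\}.$$
This function is convex. By Lemma 7, w.o.p. it is within $\varepsilon_n(1+|Z|^2)$ of $\frac12\operatorname{tr}(ZL^{-1}Z^T)$ on $|Z|\le t^3$.

The matrix $\hat Z$ minimizes $\psi(Z)+t^2\sum_{j\le r}(\|Z_j\|-h_j^TZ_j)$. Since $h_j=O^*(1)$, comparison with $Z=0$ and convexity give $\hat Z=O^*(t^2)$.

By complementary slackness, $\hat A$ attains $F^-(T-\beta\Xi\hat Z)$. So the matrix with rows $t^2(h_j-\hat h_j)$ is a subgradient of $\psi$ at $\hat Z$. Applying the subgradient inequality at distance $\varepsilon_n^{1/2}(1+|\hat Z|)$ from $\hat Z$, in every direction, gives (6). □

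Let $z(h)$ minimize $t^2\|z\|-t^2h^Tz+\frac12z^TL^{-1}z$ over $H$. It is characterized by $h-t^{-2}L^{-1}z\in\partial\|z\|$, vanishes for $h\in K$, and is $Ct^2$-Lipschitz in $h$. Thus (6) implies
$$z_j=z(h_j)+o^*(1+|\hat Z|).\tag{7}$$

**Lemma 2** *In probability, $\nu_e(\hat A)\to\tau_e$ and $\hat\Omega:=t^4\hat A_\perp^T\hat A_\perp/2\to\Omega$.*

**Proof:** Take $r=1$. Given $A^-$, the vector $h=h_1$ is $N(0,Q)$, where $Q=(A^-)^TA^-=(I+o^*(1))/(2t^2)$ by Lemma 4. If $h$ is interior to $K$, then $A^-$ remains optimal and $z_1=0$. By (11) below, $\nu_e^-:=\nu_e(A^-)\le k$ w.o.p. Theorem 3 then gives, for any fixed $r$,
$$\nu_e(\hat A)-\nu_e(A^-)=o^*(1/t).\tag{8}$$

Condition on $u_e^Th>1$. Then $\xi=t^2(u_e^Th-1)$ tends to a standard exponential variable and $h\to u_e/2$, with all moments. Any other constraint of $K$ fails with conditional probability $O(n^{-c})$. The characterization of $z(h)$ shows that $z(h)=\xi u_e/R_e$ with conditional probability tending to one. Uniform integrability follows from
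$$|z(h)|\le Ct^2\operatorname{dist}(h,K)\le Ct^2\max_f(u_f^Th-1)_+.$$
Put $Y(A)=\sum_e\{\nu_e(A)/R_e-\lambda_e\}u_eu_e^T$. Summing over the half-spaces, we obtain w.o.p.
$$\begin{aligned}\frac pNE[hz(h)^T\mid A^-]&=\frac{L+Y(A^-)}2+o(1),\\ \frac pNE[z(h)z(h)^T\mid A^-]&=2\sum_e\frac{\nu_e^-}{R_e^2}u_eu_e^T+o(1).\end{aligned}\tag{9}$$
Likewise $(p/N)E[(1+|h|+|z(h)|)^21_{h\notin K}\mid A^-]=O(1)$. This bound absorbs the errors from (6)–(8) in the expectations below.

The constraint in (3) gives
$$\sum_j\hat h_jz_j^T=\hat A^TT/\beta=N\{L/2+o^*(1)\}.$$
Take the inner product with $Y(\hat A)$ and then expectations. The columns are exchangeable, so (9) gives
$$E\langle Y(A^-),L+Y(A^-)\rangle=E\langle Y(A^-),L\rangle+o(1).$$
Hence $E|Y(A^-)|^2\to0$. The matrices $u_eu_e^T$ are linearly independent, which proves the first claim.

The same constraint gives $\sum_j\hat A_\perp^Tx_jz_j^T=0$. Define $\Omega^-$ from $A^-$ as $\hat\Omega$ is defined from $\hat A$, and put $g=t^2(A_\perp^-)^Tx_1$. Since $U^Tx_1=O^*(t)$, Theorem 3 yields
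$$t^2\hat A_\perp^Tx_1=g-L^{-1}z_1+o^*(1+|z_1|),\qquad\hat\Omega-\Omega^-=o^*(1).$$
Given $(A^-,h)$, the vector $g$ is Gaussian with mean $4\Omega^-(I+o^*(1))h$ and covariance at most $2\Omega^-$.

Now test against $\varphi(\hat\Omega)$, where $\varphi(B)=(B-\Omega)/(1+|B-\Omega|^2)$. Both $\varphi$ and its derivative are $O(1/(1+|B|))$, which offsets the growth of $g$ with $\Omega^-$. Exchangeability, (9) and the first claim give
$$E\langle\varphi(\Omega^-),(\Omega^--\Omega)L\rangle\to0.$$
Since $L$ is positive definite on $H$, the second claim follows. □

**Proof of Theorem 1:** The law of $\hat A$ is invariant under rotations fixing the class indicators. Hence, given $U^T\hat A$ and $\hat\Omega$, the matrix $t^2\hat A_\perp$ has the law of $G(G^TG)^{-1/2}(2\hat\Omega)^{1/2}$. Here $G$ is obtained from independent standard Gaussian rows in $H$ by centering within classes.

Since $\Sigma\delta_a=\rho_a(\delta_a-\rho)$, a row of $U$ in class $a$ equals $n^{-1/2}\{L\delta_a/\rho_a+o(1)\}$. Lemmas 2 and 4 and the asymptotics of Gaussian maxima give, in probability,
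$$\frac{\sqrt n\,t^2}{\sqrt{\log n}}\min_{i:y_i=a}v_{ac}^T\hat A_i\ \to\ \sqrt{\gamma-1}\,\frac{v_{ac}^TL\delta_a}{\rho_a}-2(v_{ac}^T\Omega v_{ac})^{1/2}.$$
All these limits are positive if $\gamma>\gamma_V$, and one is negative if $\gamma<\gamma_V$. Apply Lemma 1. □

**Proof of Theorem 2:** By Theorem 1 it suffices to treat $\hat W$. Call a pattern a *star* if one of its two sets is a singleton. Fix $r$, and condition on $A^-$ with $\nu_e(A^-)=\tau_e+o(1)$ for all $e$.

*Step 1: A Gaussian integral.* By sign symmetry consider $\sigma=(\{a\},J)$ with $\#J=m-1$, so that $h_\sigma=m^{-1}\sum_{c\in J}u_{ac}$. Put $t_e=1/|A^-u_e|$. Then
$$e^{-t_e^2/2}\sim\sqrt{\pi/2}\ t\,\tau_e\,n/p,\qquad 2t^2Q=I+O(t^{-2}\log t).$$
Let $Q_\sigma$ be the compression of $Q$ to $H_\sigma$. For symmetric $B$ and $h\in H$ we have $h^TBh=-\sum_{c<c'}h_ch_{c'}u_{cc'}^TBu_{cc'}$. Expanding $Q_\sigma^{-1}$ to first order therefore gives
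$$\tfrac12h_\sigma^TQ_\sigma^{-1}h_\sigma=-2\sum_{c<c'}h_{\sigma,c}h_{\sigma,c'}t_{cc'}^2+o(1).$$
For $h\sim N(0,Q)$, the density of $\zeta=t^2(\Pi_\sigma h-h_\sigma)$ is
$$(1+o(1))(\pi t^2)^{-(m-1)/2}e^{-h_\sigma^TQ_\sigma^{-1}h_\sigma/2}\exp\{-(2h_\sigma+o(1))^T\zeta-(1+o(1))|\zeta|^2/t^2\}.$$

We shall use the maximum principle: for $z\ne0$, the vector $L^{-1}z$ is largest at a class where $z>0$ and smallest at one where $z<0$. It shows that $\Gamma$ has nonnegative entries, and its diagonal is positive.

Parametrize the cone $\mathcal C_\sigma=\Pi_\sigma L^{-1}C_\sigma$ by $\zeta=\sum_{c\in J}s_c\Pi_\sigma L^{-1}u_{ac}$ with $s_c>0$. The Jacobian is $m^{-1/2}\det\Gamma$, and $h_\sigma^T\zeta=m^{-1}\sum_cs_c(\Gamma\mathbf 1)_c$. Thus $h_\sigma^T\zeta$ is at least a constant times $|\zeta|$ on $\mathcal C_\sigma$, and
$$\int_{\mathcal C_\sigma}e^{-2h_\sigma^T\zeta}d\zeta=\frac{m^{m-3/2}\det\Gamma}{2^{m-1}\prod_c(\Gamma\mathbf 1)_c}.$$
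Collecting the factors,
$$P(\zeta\in\mathcal C_\sigma)\sim q_\sigma:=\theta(a,J)(n/p)^{2-2/m}\{\log(p/n)\}^{-(m-1)(m-2)/(2m)}.$$

*Step 2: Joint patterns.* Fix stars $\sigma_1,\dots,\sigma_r$, and define $\zeta_j$ from $h_j$ and $\sigma_j$. Given $A^-$, the $h_j$ are independent. We enclose the event $\{z_j\in C_{\sigma_j},\ j\le r\}$ between two events determined by the $h_j$, each of conditional probability $(1+o(1))\prod_jq_{\sigma_j}$. The failure of (6) may be ignored, since $q_\sigma\ge n^{-O(1)}$.

If $z_j\in C_{\sigma_j}$ for all $j\le r$, then $\Pi_{\sigma_j}\hat h_j=h_{\sigma_j}$. By (6), $\zeta=(\zeta_j)_{j\le r}$ is within $C\varepsilon_n(1+|\zeta|)$ of $\prod_j\mathcal C_{\sigma_j}$. On this enlarged set the exponential factor in the joint density is at most $Ce^{-c|\zeta|}$. Dominated convergence gives the upper bound.

Conversely, let each $\zeta_j$ lie in a fixed compact subset of $\mathcal C_{\sigma_j}$. With conditional probability tending to one, $|(I-\Pi_{\sigma_j})h_j|\le t^{-1/2}$. Define $z_j^\circ\in C_{\sigma_j}$ by $\Pi_{\sigma_j}L^{-1}z_j^\circ=\zeta_j$. Then $h_j-t^{-2}L^{-1}z_j^\circ\in\partial\|z_j^\circ\|$, so $z(h_j)=z_j^\circ$.

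By (6) and (7), $z_j=z_j^\circ+o(1)$ and $\hat h_j=h_{\sigma_j}+o(1)$. The first relation gives $z_j$ the required signs on $\sigma_j$. By the second, the other coordinates of $\hat h_j$ are neither maximal nor minimal, so $z_j$ vanishes there. Exhausting the cones by compact sets gives the lower bound.

*Step 3: Other patterns.* Take $r=1$, and suppose both sets in the pattern of $z_1$ have at least two elements. Let $L^{-1}z_1$ be largest at $a\in\sigma_+$ and smallest at $c\in\sigma_-$. Choose further elements $a'\in\sigma_+$ and $c'\in\sigma_-$. By Theorem 3, both $u_{ac'}^Th_1$ and $u_{a'c}^Th_1$ are at least $1-o^*(1)$. Hence $|h_1|^2\ge1-o^*(1)$, which has probability at most $(n/p)^{2-o(1)}$. The expected number of such variables is $o(n)$, and is $o(\mu_m)$ for every $m$.

*Step 4: Moments.* Let $\mathcal G=\{\max_e|\nu_e(\hat A)-\tau_e|\le\eta_n\}$, where $\eta_n\to0$ sufficiently slowly. By Lemma 2 and (8), w.o.p. $\mathcal G$ lies between two events of the same form for $A^-$, each of probability tending to one.

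Let $M$ count the variables with pattern in a given family of stars. Exchangeability and Step 2 give, for every fixed $r$,
$$E[M(M-1)\cdots(M-r+1)1_{\mathcal G}]\sim\Big(p\sum_\sigma q_\sigma\Big)^r.\tag{10}$$
For the two patterns of a pair $e$, $p\sum q_\sigma=n\tau_e$. For all stars on $m\ge3$ classes, $p\sum q_\sigma=\mu_m$. Chebyshev's inequality and the method of factorial moments finish the proof. □

**Proof of Corollary 1:** By Lemma 1, the deficit of $\hat W$ is $\sum_{m\ge3}(m-2)S_m$, with the counts taken for $\hat W$. For $m\ge4$ we have $\mu_m=o(\mu_3)$, so these terms are negligible by (10) and Step 3. This proves the claims for $\gamma>\gamma_V$, the displayed formula following by passage to subsequences.

If $\gamma<4$, then $\hat W$ has positive deficit with probability tending to one. Both alternatives in Lemma 1 then give $S<D$. The case $\gamma<\gamma_V$ is Theorem 1. □

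**Proof of Lemma 1:** We use parametric transversality (Guillemin and Pollack 1974, Chapter 2). It states that if zero is a regular value of a smooth map of $(x,y)$, then for almost every $x$ it is a regular value in $y$ alone.

Fix patterns $\sigma_j$ for a subset of the columns. Let $\mathcal L(W)=\sum x_jw_j^T$ on $\bigoplus H_{\sigma_j}$, so that its adjoint is $\mathcal L^*(A)=(\Pi_{\sigma_j}A^Tx_j)_j$. For $A$ of rank $k-1$, the latter expression is a submersion in the columns. Hence, almost surely, $\mathcal L$ is injective whenever $\mathcal L^*(A)=(h_{\sigma_j})_j$ has a solution of rank $k-1$.

Any solution of $\mathcal L(W)=T$ has rank $k-1$, so $\sum x_jw_j^T$ is also a submersion in the columns there. Hence, almost surely, $\mathcal L$ is surjective whenever such a solution exists.

By Lemma 4, $\hat A$ has rank $k-1$ w.o.p. Apply injectivity to the patterns formed by the maximal and minimal coordinates of those $\hat h_j$ on the boundary of $K$. This shows that $\hat W$ is unique and that the sum in the lemma is at most $D$. Apply surjectivity to the patterns of $\hat W$. This gives the reverse inequality and the uniqueness of $\hat A$.

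If (5) is strict at $\hat A$, complementary slackness forces every terminal solution to solve (3). Otherwise any maximizer of (4)–(5) makes some constraint in (5) an equality, for if not it would solve (4) and equal $\hat A$. It thus lies in one of finitely many fixed hyperplanes, and Lemma 3 gives $S\le D-1$. □

Call column $j$ *tight* for $A$ if $x_j^TAu_e=1$ for some $e$.

**Lemma 3** *For a fixed subspace $\mathcal M'\subset\mathcal M$, almost surely no $A\in\mathcal M'$ has more than $\dim\mathcal M'$ tight columns.*

**Proof:** Among $\dim\mathcal M'+1$ functionals $A\mapsto x_j^TAu_{e_j}$ from distinct columns, one is a linear combination of the others. Given the other columns and the direction of this one, the equations are then consistent for at most one value of its length. □

The next lemma is a matrix version of the first-order asymptotics of Bakhshi, Ostrowski and Tikhomirov (2024), who also proceed by correcting violated constraints.

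**Lemma 4** *Uniformly over the feasible set of (4), $|Au_e|\le(1+o^*(1))/t$. If $T$ is admissible and $\varepsilon_n\to0$, then*
$$\sup\{|A-A_0|:A\in\mathcal P,\ \langle A,T\rangle\ge F(T)-\varepsilon_n/t\}=o^*(1/t).$$
*In particular, $A(T')=A_0+o^*(1/t)$ simultaneously for all $|T'-T|\le\varepsilon_n$.*

**Proof:** Fix a small $\varepsilon>0$. For a unit vector $v$, we have $P\{\max_jx_j^Tv<(1-\varepsilon)t\}\le\exp(-n^{1+c})$. A $1/n$-net of the sphere has $e^{O(n\log n)}$ points, and $\max_j|x_j|\le2\sqrt n$ w.o.p. This proves the first claim.

Let $J=\{j:\max_ex_j^TA_0u_e>1+\varepsilon\}$. W.o.p. $\#J\le n^{1-c}$, and $J$ depends only on the $U^Tx_j$. Put $x_j^\perp=(I-UU^T)x_j$, and let $\Delta$ be the least-norm solution of $\Delta^Tx_j^\perp=A_0^Tx_j$, $j\in J$.

The least singular value of $(x_j^\perp)_{j\in J}$ is at least $\sqrt n/2$ w.o.p., so $|\Delta|=O^*(n^{-c/2})$. By conditional independence, $\max_{j\notin J}|\Delta^Tx_j|=o^*(1)$. Thus $(A_0-\Delta)/(1+2\varepsilon)\in\mathcal P$ w.o.p. Since $\langle\Delta,T\rangle=0$,
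$$F(T)\ge(1-o^*(1))\langle A_0,T\rangle=(1-o^*(1))\sqrt2\,t^{-1}\sum_e\lambda_e.$$
Finally, $UL=T+o(1)$. For nearly optimal $A$ it follows that
$$\sum_e\lambda_e|(A-A_0)u_e|^2=\sum_e\lambda_e(|Au_e|^2+t^{-2})-\sqrt2\,t^{-1}\langle A,UL\rangle=o^*(t^{-2}).\qquad\square$$

Let $\Lambda$ be $p$ times the standard Gaussian measure on $\mathbb R^N$, and let $\mathcal N(\cdot)$ count the columns in a set. A *stopping set* is a measurable map $\mathcal V$ from finite sets $\mathcal X\subset\mathbb R^N$ to Borel sets with the following property: if $\mathcal X'$ and $\mathcal X$ agree inside $\mathcal V(\mathcal X)$, then $\mathcal V(\mathcal X')=\mathcal V(\mathcal X)$. Unions of stopping sets are stopping sets. The next proof uses the change of measure of Zuyev (1999); see Campi and Garatti (2008) for related identities in convex programming.

**Lemma 5** *Uniformly in the choice of a stopping set $\mathcal V$, evaluated at the columns, and a nonrandom Borel set $\mathcal D$,*
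$$|\mathcal N(\mathcal V\cap\mathcal D)-\Lambda(\mathcal V\cap\mathcal D)|\le n^{-1/2}\mathcal N(\mathcal V\cap\mathcal D)+O^*(n^{1/2}t^2).$$

**Proof:** A subset $B\subset\mathcal X$ equals $\mathcal X\cap\mathcal V(\mathcal X)$ exactly when $B\subset\mathcal V(B)$ and $\mathcal X\setminus B$ avoids $\mathcal V(B)$. For a Poisson process of finite diffuse intensity $\Lambda'$, the Mecke formula therefore gives
$$\sum_{l\ge0}\frac1{l!}\int1\{B\subset\mathcal V(B)\}e^{-\Lambda'(\mathcal V(B))}\,(\Lambda')^{\otimes l}(dB)=1.$$
Take $\Lambda'=(1+s1_{\mathcal D})\Lambda$. Then $(1+s)^{\mathcal N(\mathcal V\cap\mathcal D)}e^{-s\Lambda(\mathcal V\cap\mathcal D)}$ has mean one under intensity $\Lambda$. Conditionally on there being $p$ points, its mean is at most $C\sqrt p$. Apply Markov's inequality with $s=\pm n^{-1/2}$. □

For $\eta\ge0$ put $\mathcal V_\eta(A)=\{x:\max_ex^TAu_e\ge1-\eta\}$. Adding or deleting strictly slack constraints does not change a least-norm maximizer. Hence $\mathcal V_\eta(A(T))$ is a stopping set, also in the presence of additional fixed columns. Lemmas 3 and 5 give
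$$\Lambda(\mathcal V_0(A(T)))\le D+O^*(n^{1/2}t^2).\tag{11}$$

**Lemma 6** *Let $T$ be admissible. Let $A'$ be either $A(T')$, for nonrandom $T'$ with $|T'-T|\le n^{-1/3}$, or the solution for $T$ after a fixed number of independent Gaussian columns $\Xi$ is added. Then $|A'-A(T)|=o^*(t^{-4})$.*

**Proof:** In both cases $A'\in\mathcal P$ and
$$\langle A',T\rangle\ge F(T)-O^*(n^{-1/3}).\tag{12}$$
This is immediate in the first case. In the second, put $\Delta=\Xi(\Xi^T\Xi)^{-1}\Xi^TA(T)$. Then $\max_j|\Delta^Tx_j|$ and $\langle\Delta,T\rangle$ are $O^*(t^2/\sqrt n)$. Shrinking $A(T)-\Delta$ by a factor $1+O^*(t^2/\sqrt n)$ makes it feasible for the enlarged problem, which proves (12).

Let $G$ be an independent standard Gaussian element of $\mathcal M$. Put $\kappa=n^{-1/6}$, $\tilde T=T+\kappa G/\sqrt N$ and $\tilde A=A(\tilde T)$. We show that $|A'-\tilde A|=o^*(t^{-4})$. This suffices, because $A'=A(T)$ is a permitted choice. By Lemma 4, both $A'$ and $\tilde A$ equal $A_0+o^*(1/t)$.

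*Step 1: Near optimality for $\tilde T$.* The matrix $T_1=U(\tilde T^T\tilde T)^{1/2}$ satisfies $|T_1-T|=O^*(\kappa^2)$ and has the same Gram matrix as $\tilde T$. Given $G$, the pair $(F(\tilde T),F(T_1))$ has the law of $(F(O\tilde T),F(OT_1))$, with $O$ independent and uniform on $SO(N)$. Given also the columns, these are $|\tilde T|$-Lipschitz functions of $O$ with equal means. Their difference is $O^*(t/\sqrt n)$ by concentration. Since $A'$ is independent of $G$, (12) yields
$$F(\tilde T)-\langle A',\tilde T\rangle=O^*(n^{-1/3}).\tag{13}$$

*Step 2: Few basic coefficients are small.* W.o.p. $F$ is the gauge of the polytope $\operatorname{conv}\{x_ju_e^T\}$, and a union bound gives
$$\|(x_j)_{j\in J}\|_{\rm op}\le C(\sqrt n+t\sqrt{\#J})\quad\text{for all }J.\tag{14}$$
Condition on such columns, and triangulate the boundary of the polytope using its vertices. Almost surely, for a unique simplex $\mathcal B$ with $D$ vertices,
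$$\tilde T=\sum_{(j,e)\in\mathcal B}\alpha_{je}x_ju_e^T,\qquad\alpha_{je}>0,\qquad x_j^T\tilde Au_e=1\ \text{ on }\mathcal B.$$
Put $\eta=n^{-1/30}$, $l=\lceil\eta n\rceil$, $q=\lceil\eta^{-2}\rceil$ and $\omega=\kappa/(Nt^2q)$. We claim that w.o.p. fewer than $l$ coefficients are at most $\omega$.

We may assume $\max_{j,e}|x_j^TGu_e|\le t^2\sqrt N$. Fix $\mathcal B$ and $l$ of its members, and consider the set of such $G$ for which these $l$ coefficients lie in $(0,\omega]$. Adding any vector of $\omega\{0,\dots,q-1\}^l$ to them produces $q^l$ disjoint translates, all with the same $\mathcal B$. Each translation changes $G$ by some $\Delta$ with $|\langle G,\Delta\rangle|\le l$ and, by (14), $|\Delta|^2\le Cl/t^2$. The Gaussian density falls by at most a factor $e^{2l}$. Summing over the $l$-subsets and the disjoint cones bounds the probability by $\binom Dle^{2l}q^{-l}\le(C\eta)^l$, proving the claim.

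The left side of (13) equals $\sum\alpha_{je}(1-x_j^TA'u_e)$, a sum of nonnegative terms. At most $O^*(n^{-1/3}/(\omega\eta))=o^*(\eta n)$ of them exceed $\omega\eta$. Therefore all but $O^*(\eta n)$ members of $\mathcal B$ have $x_j\in\mathcal V_\eta(A')$.

*Step 3: Few columns are repeated in $\mathcal B$.* Let $J=\{j:|(\tilde A-A_0)^Tx_j|\ge0.07\}$. By (14), $\sqrt{\#J}\le o^*(1/t)(\sqrt n+t\sqrt{\#J})$, so $\#J=o^*(n/t^2)$. If $(j,e)\in\mathcal B$ and $j\notin J$, then
$$x_j\in\mathcal D_e:=\{x:x^TA_0u_e\ge0.9\}.$$
Distinct ordered pairs satisfy $|u_e+u_f|\le\sqrt6$. Adding the two defining inequalities gives
$$\Lambda(\mathcal D_e\cap\mathcal D_f)\le p(n/p)^{1.08}\le n^{1-c}.\tag{15}$$
Hence $\mathcal B$ involves $D-o^*(n/t^2)$ distinct columns.

*Step 4: Comparison of stopping sets.* Apply Lemma 5 conditionally on $G$ and $\Xi$. Gaussian tails and (11) give $\Lambda(\mathcal V_\eta(A')\setminus\mathcal V_0(A'))=O^*(\eta t^2n)$. Thus each of $\mathcal V_0(\tilde A)$ and $\mathcal V_\eta(A')$ contains at most $D+o^*(n/t^2)$ columns. By Steps 2 and 3, their intersection contains at least $D-o^*(n/t^2)$.

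So the two sets and their union all have $\Lambda$-measure $D+o^*(n/t^2)$. Consequently $\Lambda(\mathcal V_0(\tilde A)\triangle\mathcal V_0(A'))=o^*(n/t^2)$.

Let $\tilde{\mathcal H}_e=\{x:x^T\tilde Au_e\ge1\}$, and define $\mathcal H_e'$ likewise. As in (15), the sets $\tilde{\mathcal H}_e\cap\mathcal H_f'$ and $\tilde{\mathcal H}_e\cap\mathcal D_f$ have $\Lambda$-measure at most $n^{1-c}$ w.o.p. when $e\ne f$. Therefore
$$\Lambda(\tilde{\mathcal H}_e\triangle\mathcal H_e')=o^*(n/t^2).\tag{16}$$

*Step 5: Conclusion.* For a nonempty proper set $E$ of classes, the map $B\mapsto B\mathbf 1_E$ sends $\mathcal M$ onto $\mathbb R^N$. So at least $N$ members of the basis $\mathcal B$ have a pair crossing the cut defined by $E$. By Step 3, some crossing pair $e$ has $\mathcal N(\mathcal V_0(\tilde A)\cap\mathcal D_e)\ge cn$. Lemma 5 and the overlap bound give $\Lambda(\tilde{\mathcal H}_e)\ge cn/2$. The pairs with this property thus form a connected graph.

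For such a pair, let $a,a'$ be $\tilde Au_e$ and $A'u_e$, ordered so that $|a|\ge|a'|$. Write $a'=(1-s)a+v$ with $s\ge0$ and $v\perp a$. Given $a^Tx\ge1$, the variable $\xi=t^2(a^Tx-1)$ has density bounded below on $[0,1]$ and is independent of $v^Tx$. Moreover, $a'^Tx<1$ if $v^Tx\le-|v|$ and $\xi<t^2(s+|v|)$. So the left side of (16) is at least $cn\min(1,t^2|a-a'|)$. Hence $|(\tilde A-A')u_e|=o^*(t^{-4})$ on a connected graph, whose vectors $u_e$ span $H$. □

**Lemma 7** *Let $T$ be admissible, and let $\Xi$ be an independent standard Gaussian $N\times r$ matrix. Simultaneously for all $Z\in\mathbb R^r\otimes H$ with $|Z|\le t^3$,*
$$t^2\beta^{-1}\{F(T-\beta\Xi Z)-F(T)+\beta\langle A(T),\Xi Z\rangle\}=\tfrac12\operatorname{tr}(ZL^{-1}Z^T)+o^*(1+|Z|^2).$$

The proof uses the rotation argument of Maurey and Pisier (Pisier 1986). Step 2 is similar in purpose to the second-order Stein formula of Bellec and Zhang (2021).

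**Proof:** The left side has a polynomial Lipschitz constant in $Z$ w.o.p. By a net argument it suffices to treat each fixed $Z$, with uniform bounds. Put $d=\beta(1+|Z|)$.

Let $G,G'$ be independent standard Gaussian matrices, and let $\Theta$ be symmetric. Let $g$ be a difference of convex Lipschitz functions that may depend on the columns, with $\nabla g$ formed from subgradients. Then
$$\nabla g(G)=O^*(a_n)\quad\text{implies}\quad g(G\cos\Theta+G'\sin\Theta)-g(G)=O^*(t|\Theta|a_n),\tag{17}$$
and likewise for $o^*$. To see this, differentiate along $G_s=G\cos s\Theta+G'\sin s\Theta$. The derivative is $\langle\nabla g(G_s),G_s'\Theta\rangle$, where $G_s$ and $G'_s=G'\cos s\Theta-G\sin s\Theta$ are again independent standard Gaussian matrices. Average over $s\in[0,1]$.

*Step 1: Averaging over $\Xi$.* Let $\chi(T)=E_\Xi F(T-\beta\Xi Z)-F(T)$. By Lemma 6, applied given $\Xi$, the expression in braces has gradient $o^*(t^{-4}d)$ in $\Xi$. By (17) with $\Theta=(\pi/2)I$, that expression equals $\chi(T)+o^*(t^{-3}d)$. It remains to prove
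$$t^2\beta^{-1}\chi(T)=\tfrac12\operatorname{tr}(ZL^{-1}Z^T)+o^*(1+|Z|^2).\tag{18}$$

*Step 2: A Gaussian target.* Put $T_G=GL_n/\sqrt N$, $f(G)=F(T_G)$ and $B=N\beta^2L_n^{-1}Z^TZL_n^{-1}$. Define
$$\mathsf Pg(G)=E_{G'}\,g\big(G(I-B)^{1/2}+G'B^{1/2}\big).$$
The power $\mathsf P^l$ has the form in (17), with $\cos\Theta=(I-B)^{l/2}$ and $|\Theta|\le C\sqrt{lN}\,d$.

We have $\nabla f=A(T_G)L_n/\sqrt N=O^*(t^{-1}N^{-1/2})$. For $l\le2t^6$, the rotation moves $T_G$ by $O^*(t^5/\sqrt n)$. Lemma 6, applied given $(G,G')$, therefore gives $\nabla(I-\mathsf P^l)f=o^*(t^{-4}N^{-1/2})$. By (17),
$$(I-\mathsf P^l)f=O^*(\sqrt l\,d),\qquad(I-\mathsf P^l)^2f=o^*(t^{-3}\sqrt l\,d).$$
Choose $J$ with $t^6\le2^J<2t^6$, and use the identity
$$I-\mathsf P=2^{-J}(I-\mathsf P^{2^J})+\sum_{i=0}^{J-1}2^{-i-1}(I-\mathsf P^{2^i})^2.$$
It gives $(I-\mathsf P)f=O^*(t^{-3}d)$.

Now $\mathsf Pf(G)=E_\Xi F(T_G-\Delta-\beta\Xi Z)$, where $\Delta=G\{I-(I-B)^{1/2}\}L_n/\sqrt N$. Integrating the subgradient along $\Delta$ and using Lemma 4,
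$$\chi(T_G)=(\mathsf P-I)f+\frac{\operatorname{tr}(BL)}{2\sqrt2\,t}+o^*(Nd^2/t).$$
Since $N\beta=\sqrt2/t$, this is (18) for $T_G$.

*Step 3: A fixed target.* The event $|G^TG/N-I|\le n^{-2}$ is independent of the columns. By the Wishart density it has probability at least $n^{-O(1)}$, so conditioning on it preserves $o^*$ bounds. On this event $T_G$ is within $O(n^{-2})$ of $G(G^TG)^{-1/2}L_n$, whose Gram matrix is $T^TT$. The function $\chi$ is 2-Lipschitz, and its law at a given argument depends only on the Gram matrix of that argument. This proves (18). □

## References

[1] Ardeshir, N., Sanford, C. and Hsu, D. (2021) Support vector machines and linear regression coincide with very high-dimensional features. arXiv:2105.14084.

[2] Bakhshi, M., Ostrowski, J. and Tikhomirov, K. (2024) On the optimal objective value of random linear programs. arXiv:2401.17530.

[3] Bellec, P. C. and Zhang, C.-H. (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics*, **49**, 1864-1903.

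[4] Campi, M. C. and Garatti, S. (2008) The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, **19**, 1211-1230.

[5] El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013) On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, **110**, 14557-14562.

[6] Ghane, R., Malik, V. and Hassibi, B. (2026) A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.

[7] Guillemin, V. and Pollack, A. (1974) *Differential Topology*, Prentice-Hall.

[8] Kur, G. and Pathak, R. (2026) Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.

[9] Lee, Y., Lin, Y. and Wahba, G. (2004) Multicategory support vector machines, theory, and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association*, **99**, 67-81.

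[10] Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F. and Zdeborová, L. (2021) Learning Gaussian mixtures with generalized linear models: precise asymptotics in high-dimensions. *Advances in Neural Information Processing Systems*, **34**.

[11] Lyons, R. and Peres, Y. (2016) *Probability on Trees and Networks*, Cambridge University Press.

[12] Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, **1206**, 167-241.

[13] Stojanovic, S., Donhauser, K. and Yang, F. (2022) Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.

[14] Tibshirani, R. J. (2013) The lasso problem and uniqueness. *Electronic Journal of Statistics*, **7**, 1456-1490.

[15] Vershynin, R. (2018) *High-Dimensional Probability*, Cambridge University Press.

[16] Wang, G., Donhauser, K. and Yang, F. (2022) Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. arXiv:2111.05987.

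[17] Wang, K., Muthukumar, V. and Thrampoulidis, C. (2021) Benign overfitting in multiclass classification: all roads lead to interpolation. arXiv:2106.10865.

[18] Wang, L. and Shen, X. (2007) On $L_1$-norm multiclass support vector machines: methodology and theory. *Journal of the American Statistical Association*, **102**, 583-594.

[19] Zhang, H. H., Liu, Y., Wu, Y. and Zhu, J. (2008) Variable selection for the multicategory SVM via adaptive sup-norm regularization. *Electronic Journal of Statistics*, **2**, 149-167.

[20] Zuyev, S. (1999) Stopping sets: Gamma-type results and hitting properties. *Advances in Applied Probability*, **31**, 355-366.
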